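# Exact Unlearning for Arbitrary Adaptive Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Ullah and Arora (2023) view a learning algorithm as a sequence of adaptive queries. They unlearn efficiently when the queries are linear or prefix sums, so that a deleted point can be subtracted from a stored answer. We ask whether any such structure is needed. Our queries are black boxes, for which checking a stored answer costs as much as computing it. For $T$ adaptive $\mathbb R^d$-valued queries of sensitivity $B$, answered with error $\alpha$, we show that the optimal cost of exact unlearning on large datasets is a
$$\Theta\big(\min\{1,\ (d+\sqrt{dT})B/\alpha\}\big)$$
fraction of retraining, with no logarithmic factors. More generally, an adaptive composition of $T$ $\epsilon$-differentially private mechanisms with computable likelihoods can be exactly unlearned, without modifying it, at an $O(\sqrt T\epsilon)$ fraction of retraining. The main tool is a test that accepts a transcript with exactly the maximal-coupling probability while reading few of its rounds. The lower bound allows unlimited metadata and shows that total variation stability alone does not make unlearning cheap.

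## 1 Introduction

Exact machine unlearning requires that, after a deletion, a learning system have the same distribution of states as if it had been trained on the remaining data. Retraining meets this requirement, and the aim is to meet it with less work.

Ullah and Arora (2023) give a general method for algorithms that query their data adaptively. The learner adds noise to make its transcript stable in total variation (TV). The unlearner checks whether the old transcript can serve as a sample for the new dataset, and retrains only if the check fails. The check is cheap because their queries are sums. They suggest extending the method to other query classes. We ask what is possible when nothing is known about the queries except their sensitivity.

**Motivating Example:** Consider a pipeline of $T$ training runs, as in alternating minimization, where each objective depends on the models fitted so far. If the objectives are strongly convex, deleting one point barely moves each minimizer, so a little noise makes the pipeline TV-stable. However, checking round $t$ requires the minimizer on the new dataset, and obtaining it means calling the solver. The check therefore costs $T$ solver calls even when it concludes that nothing has to change. To beat retraining, an unlearner must produce exactly the right distribution while leaving most rounds unexamined.

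### 1.1 Our Results and Techniques

We measure cost by *relative unlearning complexity*: the expected number of query evaluations per deletion, divided by $T$.

**Unlearning without structure:** Suppose each round is $\epsilon$-differentially private and the whole transcript is $\rho$-TV stable. We obtain relative complexity $O(\epsilon+\rho\log\log(16/\rho))$, independently of $T$. If neighboring transcript laws have KL divergence at most $\kappa$, we obtain $2\epsilon+9\sqrt\kappa$ (Theorem 1). The learner stores only its data and its noisy answers.

**Checking few rounds:** A maximal coupling keeps the transcript with probability $\exp(-[\sum_t\ell_t]_+)$, where $\ell_t$ is the log-likelihood ratio of round $t$. We flip this coin without computing the sum. A few randomly inspected rounds emit tokens, which climb a binary tree and are discarded as positive and negative terms cancel. A large block is read only if a token survives long enough to reach it. The number of tokens at the root is exactly Poisson with mean $[\sum_t\ell_t]_+$.

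**The optimal rate:** For $B$-sensitive queries, we prove matching upper and lower bounds (Theorems 2 and 3). The term $\sqrt{dT}B/\alpha$ is the cost of following a changed transcript through later rounds. The term $dB/\alpha$ is the cost of not knowing in which direction a deletion moved an answer.

| Queries | Method | Relative complexity |
|---|---|---|
| Linear | Ullah and Arora (2023) | $O(T\sqrt d\,B/\alpha)$ |
| Arbitrary | Theorem 2 | $O\big((d+\sqrt{dT})B/\alpha\big)$ |
| Arbitrary | Lower bound, Theorem 3 | $\Omega\big((d+\sqrt{dT})B/\alpha\big)$ |

*Table 1: Bounds for root-mean-square error $\alpha$, all capped at 1. The first row is the published bound $O(\sqrt T\rho)$ with Gaussian noise, for which $\rho=O(\sqrt{dT}B/\alpha)$. For $T\ge d$, we improve it by a factor $\sqrt T$ while dropping linearity.*

### 1.2 Related Work

Cao and Yang (2015) based unlearning on subtraction from sums. Ullah et al. (2021) introduced TV stability and couplings, and Ullah and Arora (2023) is the work closest to ours. Recent exact methods use prefix sums (Nguyen-Tang and Arora, 2026), reflection couplings in federated optimization (Yin et al., 2026), and additive sufficient statistics (Tavory et al., 2026). Sharding (Bourtoule et al., 2021) treats the learner as a black box, but the value of a general query on a shard need not approximate its value on the dataset. Kaplan et al. (2026) study the accuracy attainable when unlearning is combined with continual privacy.

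Our repair step is not new. It is the "naive" hierarchical speculative decoding rule of Zhou et al. (2026); see also greedy block verification in Sun et al. (2025). Those methods evaluate every round of the proposed transcript. We include a proof for general answer spaces.

Our check starts from Poisson thinning, as used for factorized Metropolis–Hastings by Cornish et al. (2019). Their method and that of Zhang et al. (2020) save evaluations by using a smaller acceptance probability, whereas our cancellation step recovers the full one. Stumpf-Fétizon and Gonçalves (2025) merge coins along a tree for the related purpose of simulating Barker's acceptance rule.

The lower bound draws on ideas from volume arguments (Hardt and Talwar, 2010) and tracing attacks (Dwork et al., 2015), although it assumes no privacy of the learner.

## 2 Problem Setup and Preliminaries

Datasets are finite subsets of an infinite universe. Two datasets are *neighbors* if one is obtained by deleting a point from the other. We write $[x]_+=\max\{x,0\}$ and $[x]_-=[-x]_+$. Norms are Euclidean, and all maps are measurable.

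**Adaptive queries:** Answers lie in a space $\mathcal Y$ with a $\sigma$-finite reference measure, written $dx$. A *history* $h$ is a sequence of at most $T$ answers, and $hx$ is its extension by $x$. A history of length $T$ is a *transcript*.

An *instance* assigns to each history of length less than $T$ a query $q_h$, which maps datasets to $\mathbb R^d$. Thus round $t$ asks $q_{y_{<t}}$. The update rules of a learning procedure are absorbed into the map $h\mapsto q_h$, and its final model is a function of the transcript.

**Query model:** Algorithms access the instance only through *evaluations* $(h,A)\mapsto q_h(A)$. A learner $\mathbf A$ takes $S$ and outputs a state, consisting of a transcript and arbitrary metadata. An unlearner $\mathbf U$ takes this state, $S$, and a point $z\in S$, and outputs a new state. Both may evaluate at any history and on any subset of $S$. Requests are chosen independently of the algorithms' coins.

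**Definition 1 (Unlearning).** The pair $(\mathbf A,\mathbf U)$ satisfies *exact unlearning* if $\mathbf U(\mathbf A(S),S,z)$ always has the law of $\mathbf A(S\setminus\{z\})$. It satisfies *weak unlearning* if this holds for the transcript alone.

**Definition 2 (Relative complexity).** The relative unlearning complexity is $c/T$, where $c$ is the supremum, over instances, datasets and requests, of the expected number of evaluations made by $\mathbf U$.

We divide by $T$, the cost of running the procedure once, so that a learner cannot improve the ratio by wasting work.

**Definition 3 (Sensitivity and accuracy).** An instance is *$B$-sensitive* if $\|q_h(S)-q_h(S')\|\le B$ for every $h$ and all neighbors $S,S'$. For $\mathcal Y=\mathbb R^d$, a learner is *$\alpha$-accurate* if
$$\mathbb E\|y_t-q_{y_{<t}}(S)\|^2\le\alpha^2$$
for every $B$-sensitive instance, dataset $S$ and round $t$.

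**Tools:** We use Pinsker's inequality $\mathsf{TV}\le\sqrt{\mathsf{KL}/2}$, the KL chain rule, and Doob's maximal inequality. We also use the following inequality of Burkholder (1973). For a martingale $M_0=0,M_1,\dots,M_m$ and $s>0$,
$$\mathbb P\Big(\big(\textstyle\sum_i(M_i-M_{i-1})^2\big)^{1/2}>s\Big)\le 3\,\mathbb E|M_m|/s.\tag{1}$$

## 3 Unlearning for Black-box Queries

### 3.1 Learning with Noisy Answers

Fix known, strictly positive probability densities $\phi_h(\cdot\mid u)$ on $\mathcal Y$, and let $f_S(x\mid h)=\phi_h(x\mid q_h(S))$.

**Algorithm 1: Learn$(S)$**

1. For $t=1,\dots,T$, evaluate $q_{y_{<t}}(S)$ and draw $y_t\sim f_S(\cdot\mid y_{<t})$.
2. Output the state $(S,y)$.

Let $S'$ be the updated dataset. Write $P$ and $Q$ for the transcript laws on $S$ and $S'$. For a history $h$, write $P(h)$ and $Q(h)$ for its marginal densities, and put $L(h)=Q(h)/P(h)$. Our only further assumption is that, for a known $\epsilon$,
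$$f_S(x\mid h)\le e^{\epsilon}f_{S'}(x\mid h)\qquad\text{for all }x,h.\tag{2}$$
We call the rounds *$\epsilon$-differentially private* if (2) holds for every ordered pair of neighbors.

### 3.2 Checking a Transcript with a Binary Tree

For the stored transcript $y$, define
$$\ell_t=\log\frac{f_S(y_t\mid y_{<t})}{f_{S'}(y_t\mid y_{<t})}\le\epsilon,\qquad a(I)=\Big[\sum_{t\in I}\ell_t\Big]_+.$$
To *read* round $t$ is to evaluate $q_{y_{<t}}$ on both datasets, which reveals $\ell_t$. Evaluations are cached during a request and discarded afterwards.

Let $2^K$ be the least power of two that is at least $T$, and set $\ell_t=0$ for $t>T$. Arrange the dyadic intervals of $\{1,\dots,2^K\}$ in a binary tree.

**Algorithm 2: Check$(y,S,S')$**

1. For each $t\le T$, independently draw $\mathrm{Poisson}(\epsilon)$ tokens. If there are any, read round $t$ and place each token at leaf $\{t\}$ independently with probability $a(\{t\})/\epsilon$.
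2. Process the internal nodes from the bottom up. If either child $I_0,I_1$ of a node $I$ holds a token:
   - read the unread rounds of $I$;
   - promote each token of the two children to $I$ independently with probability $a(I)/(a(I_0)+a(I_1))$.
3. Accept if no token reaches the root. Otherwise reject.

The promotion probability is at most one because $[\cdot]_+$ is subadditive. If a token reaches $I$, then all of $I$ has been read. In particular, after a rejection we know $L$ on every prefix of $y$.

### 3.3 Repairing a Rejected Transcript

After a rejection, the unlearner walks on the tree of histories. It retreats from histories that are too likely under $P$, and then advances into histories that are more likely under $Q$.

**Algorithm 3: Unlearn$(y,S,S')$**

1. If Check accepts, output $(S',y)$ and stop. Otherwise set $h=y_{<T}$.
2. While $|h|<T$:
   - evaluate $q_h(S)$ and $q_h(S')$ unless they are cached;
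   - with probability $[1-L(h)]_+$, remove the last answer from $h$;
   - otherwise draw $x\sim f_{S'}(\cdot\mid h)$, and with probability $[1-1/L(hx)]_+$ replace $h$ by $hx$.
3. Output $(S',h)$.

**Theorem 1.** *Assume (2), and let $y\sim P$. Algorithm 3 has these properties.*

1. *Its output transcript has law $Q$, so it gives exact unlearning for Algorithm 1.*
2. *If $\mathsf{KL}(P\|Q)\le\kappa$, it makes at most $T(2\epsilon+9\sqrt\kappa)$ evaluations in expectation.*
3. *If $\mathsf{TV}(P,Q)\le\rho\le1$, it makes $T\cdot O(\epsilon+\rho\log\log(16/\rho))$ evaluations in expectation.*

The algorithm does not need to know $\rho$ or $\kappa$, and it computes no integrals. Its loop runs at most $2T$ times in expectation, with at most one noise draw per pass.

An $\epsilon$-differentially private round has KL divergence at most $\epsilon^2/2$ between neighbors (Bun and Steinke, 2016). The chain rule then gives $\kappa\le T\epsilon^2/2$, and hence the following.

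**Corollary 1.** *If the rounds of Algorithm 1 are $\epsilon$-differentially private, its relative unlearning complexity is at most $9\sqrt T\epsilon$.*

Thus unlearning is exact at the $\sqrt T\epsilon$ rate of advanced composition, although the pure privacy parameter of the transcript may be $T\epsilon$.

## 4 Bounded-sensitivity Queries

Gaussian noise does not satisfy (2). We use instead the noise of Hardt and Talwar (2010) and Chaudhuri et al. (2011):
$$\phi_h(x\mid u)\propto e^{-\lambda\|x-u\|},\qquad \lambda=\sqrt{d(d+1)}/\alpha.\tag{3}$$

**Theorem 2.** *With noise (3), Algorithm 1 is $\alpha$-accurate. On $B$-sensitive instances, Algorithm 3 with $\epsilon=\lambda B$ unlearns it exactly, with relative complexity at most $13(d+\sqrt{dT})B/\alpha$.*

When this bound exceeds one, we retrain. The resulting rate is optimal, even among learners that precompute alternative transcripts or evaluate on subsamples.

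**Theorem 3.** *Let $\mathbf A$ be $\alpha$-accurate and make at most $N$ evaluations, where $N$ is any finite bound independent of the dataset.*

1. *If $(\mathbf A,\mathbf U)$ satisfies weak unlearning on $B$-sensitive instances, its relative complexity is at least $\frac1{32}\min\{1,dB/\alpha\}$.*
2. *If it satisfies exact unlearning, its relative complexity is at least $\frac1{400}\min\{1,(d+\sqrt{dT})B/\alpha\}$.*

*Both bounds hold even if evaluations on at most half of the current dataset are free.*

The hard datasets are large in terms of $N,d,T$ and $\alpha/B$. Some restriction on the learner is necessary: for $T=1$, it could otherwise store the query's value on every subset. The last sentence of the theorem transfers the bounds, up to a factor of two, to the model of Ullah and Arora, where an evaluation on $A$ costs $|A|$.

**TV stability is not enough:** Take $\alpha=dB$. Gaussian noise of variance $\alpha^2/d$ per coordinate is $\alpha$-accurate and, by Pinsker's inequality, $\frac12\sqrt{T/d}$-TV stable. This tends to zero as $d$ grows. Nevertheless, by part 1, every unlearner has relative complexity at least $1/32$.

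## 5 Applications

### 5.1 Pipelines of Training Runs

We return to the motivating example. Let
$$q_h(S)=\arg\min_{\theta\in\mathbb R^d}\ \sum_{z\in S}c_h(\theta;z)+r_h(\theta),$$
where $c_h(\cdot;z)$ is convex and $G$-Lipschitz, and $r_h$ is $\sigma n$-strongly convex. Here $n$ is a fixed parameter, of the order of the dataset size. Both functions may depend arbitrarily on the earlier models.

**Corollary 2.** *Such a pipeline can be run with root-mean-square error $\alpha$ in every stage and unlearned exactly with an expected fraction $13(d+\sqrt{dT})G/(\sigma n\alpha)$ of its solver calls.*

### 5.2 Greedy Submodular Maximization

Let $F(\cdot;S)$ be a monotone submodular function on $m$ items, with $F(\emptyset;S)=0$. Assume that each value changes by at most $B$ between neighbors. It need not be a sum over data points. We use the private greedy algorithm of Mitrovic et al. (2017), which selects each item by the exponential mechanism (McSherry and Talwar, 2007).

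**Corollary 3.** *For every $r\in(0,1]$, one can select at most $T$ items with expected value at least*
$$(1-1/e)\max_{|X|\le T}F(X;S)-18BT^{3/2}(\log m)/r$$
*and unlearn exactly with relative complexity at most $r$.*

## 6 Dynamic Streams

Theorem 1 applies to any ordered pair $(S,S')$ that satisfies (2). With differentially private rounds, it therefore handles insertions as well as deletions.

After each request, the entire state has the law of a fresh run. By induction, along any request sequence fixed in advance, the state is exact at every time. The accuracy and expected cost bounds of Theorem 2 and Corollaries 1–3 hold for each request, however long the sequence is.

## 7 Conclusion

Bounded sensitivity is enough for efficient exact unlearning of adaptive queries, and we have determined the optimal cost up to a constant factor. We do not know whether the $\log\log$ factor in the TV bound of Theorem 1 is necessary. Our guarantees also do not cover requests that depend on previously released transcripts.

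## A Proofs from Section 3

**Proof of Theorem 1.** Part 1 is contained in Lemma 3. Each read costs two evaluations, and so does each new history visited by the repair. By Lemmas 2 and 3 and Pinsker's inequality, the expected total is at most
$$2T\big(\epsilon+(2+\sqrt2)\sqrt\kappa\big)+2T\sqrt{\kappa/2}\le T(2\epsilon+9\sqrt\kappa).$$
This is part 2. Part 3 follows in the same way from the second bound of Lemma 2. ∎

### A.1 Lemmas for Checking

**Lemma 1.** *Given $y$, the number $N_I$ of tokens that reach a node $I$ is $\mathrm{Poisson}(a(I))$. Hence Check accepts with probability $\min\{1,L(y)\}$.*

*Proof.* At a leaf, this is Poisson thinning. The counts at two siblings use disjoint sets of coins, so they are independent given $y$. By induction their sum is $\mathrm{Poisson}(a(I_0)+a(I_1))$, and thinning makes it $\mathrm{Poisson}(a(I))$. If $a(I_0)+a(I_1)=0$, then $a(I)=0$ and there are no tokens.

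The root is therefore empty with probability $\exp(-[\sum_t\ell_t]_+)=\min\{1,L(y)\}$. ∎

**Lemma 2.** *For $y\sim P$, the expected number of rounds read by Check is at most $T(\epsilon+(2+\sqrt2)\sqrt\kappa)$. It is also at most $T(\epsilon+O(\rho\log\log(16/\rho)))$.*

*Proof.* Line 1 reads at most $T\epsilon$ rounds in expectation. A round first read in line 2 belongs to the sibling of a non-root node $I$ with $N_I>0$. Let $X_j$ be the fraction of the $2^j$ nodes at depth $j$ that have $N_I>0$. Then line 2 reads at most
$$2^K\sum_{j=1}^KX_j\le2T\sum_{j=1}^KX_j\tag{4}$$
rounds.

Put $L_t=L(y_{\le t})$, with $L_t=L_T$ for $t>T$. Under $P$, this is a martingale with $L_0=1$. By Lemma 1,
$$\mathbb E[X_j\mid y]=2^{-j}\sum_{I=(s,t]}[1-L_t/L_s]_+,\tag{5}$$
where the sum runs over the intervals at depth $j$.

*The KL bound.* Given $y_{\le s}$, the expectation of $[1-L_t/L_s]_+$ is the TV distance between the conditional laws of block $I$ under $P$ and $Q$. Let $\kappa_I$ be the $P$-expectation of the KL divergence between these laws. The chain rule gives $\sum_I\kappa_I\le\kappa$. By the Pinsker, Jensen and Cauchy–Schwarz inequalities,
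$$\mathbb EX_j\le2^{-j}\sum_I\sqrt{\kappa_I/2}\le2^{-j/2}\sqrt{\kappa/2}.$$
Since $\sum_{j\ge1}2^{-j/2}=1+\sqrt2$, the first bound follows from (4).

*The TV bound.* We have $\mathbb E[1-L_t]_+\le\rho$ and $\mathbb E|L_t-1|\le2\rho$ for every $t$. Let $\mathcal G$ be the event $\min_tL_t\ge1/2$. Doob's inequality for the submartingale $[1-L_t]_+$ gives $\mathbb P(\mathcal G^c)\le2\rho$. No round is read twice, so $\mathcal G^c$ contributes at most $2\rho T$ reads.

For $I=(s,t]$, put $\Delta_I=L_t-L_s$. Let $V_j=(\sum_I\Delta_I^2)^{1/2}$, where the sum runs over depth $j$. On $\mathcal G$, equation (5) gives
$$\mathbb E[X_j\mid y]\le2^{1-j}\sum_I|\Delta_I|\le2^{1-j/2}V_j.$$
Since $\mathbb E|\Delta_I|\le4\rho$, the first inequality yields
$$\mathbb E[X_j1_{\mathcal G}]\le8\rho.\tag{6}$$

Next apply (1) to $L_t-1$, sampled at the endpoints of these intervals. It gives $\mathbb P(2^{1-j/2}V_j>s)\le c_j/s$, where $c_j=12\rho\,2^{-j/2}$. As $X_j\le1$,
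$$\mathbb E[X_j1_{\mathcal G}]\le\int_0^1\min\{1,c_j/s\}\,ds\le c_j\big(1+j+\log(1/\rho)\big)=O(\rho\Lambda2^{-j/4}),\tag{7}$$
where $\Lambda=\log(16/\rho)$. Use (6) for $j\le4\log_2\Lambda$ and (7) for larger $j$. The sum over $j$ is $O(\rho\log\Lambda)$, and (4) completes the proof. ∎

### A.2 Lemma for Repair

**Lemma 3.** *For $y\sim P$, Algorithm 3 terminates almost surely and outputs a transcript with law $Q$. In expectation, its loop evaluates at most $T\cdot\mathsf{TV}(P,Q)$ new histories and makes at most $2T$ passes.*

*Proof.* Put $\delta(h)=Q(h)-P(h)$ and $W(h)=\max\{P(h),Q(h)\}$. For $|h|<T$ we have $\int\delta(hx)\,dx=\delta(h)$, so we may define
$$Z(h)=[\delta(h)]_-+\int[\delta(hx)]_+\,dx=[\delta(h)]_++\int[\delta(hx)]_-\,dx.\tag{8}$$

One pass at $h$ retreats with probability $[\delta(h)]_-/W(h)$ and advances to $hx$ with density $[\delta(hx)]_+/W(h)$. If $Z(h)>0$, the walk therefore leaves $h$ after $W(h)/Z(h)$ passes on average. When it leaves, it retreats with probability $[\delta(h)]_-/Z(h)$ and advances with density $[\delta(hx)]_+/Z(h)$.

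An advance lands where $\delta>0$, and no retreat is possible from there. Thus all retreats precede all advances. We count the initial rejection as a retreat from $y$.

*The density of retreats from $h$ is $[\delta(h)]_-$.* For $|h|=T$, Lemma 1 gives the density $P(h)[1-L(h)]_+=[\delta(h)]_-$. Proceed by induction on decreasing length. Arrivals at $h$ by retreat have density $\int[\delta(hx)]_-dx$. If $\delta(h)<0$, this equals $Z(h)$ by (8), and the claim follows. If $\delta(h)\ge0$, there is no retreat from $h$.

*The density of advances into $h$ is $[\delta(h)]_+$.* This holds for the empty history, where $\delta=0$. If it holds for $h$, then by (8) the total arrival density at $h$ is $Z(h)$. Hence histories with $Z(h)=0$ are reached with probability zero, and advances into $hx$ have density $[\delta(hx)]_+$.

The walk thus terminates almost surely. Adding the accepted transcripts, the output has density $\min\{P,Q\}+[Q-P]_+=Q$.

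New evaluations occur only after advances. An advance to length $t$ has probability $\int_{\mathcal Y^t}[\delta]_+\le\mathsf{TV}(P,Q)$, which bounds the number of new histories. Finally, the expected number of passes is at most $\sum_{t<T}\int_{\mathcal Y^t}W\le2T$. ∎

## B Proofs from Section 4

### B.1 Upper Bound

**Proof of Theorem 2.** Let $\xi$ have density proportional to $e^{-\lambda\|\xi\|}$. Its norm is Gamma distributed with shape $d$ and rate $\lambda$, so $\mathbb E\|\xi\|^2=d(d+1)/\lambda^2=\alpha^2$. The triangle inequality gives (2) with $\epsilon=\lambda B\le\sqrt2\,dB/\alpha$.

A shift by $v$ has KL divergence $\lambda\,\mathbb E(\|\xi+v\|-\|\xi\|)$. For $d=1$, this equals $\lambda|v|+e^{-\lambda|v|}-1\le\lambda^2v^2/2$. For $d\ge2$, concavity of the square root gives
$$\|\xi+v\|-\|\xi\|\le\frac{2\langle\xi,v\rangle+\|v\|^2}{2\|\xi\|}.$$
By symmetry and $\mathbb E\|\xi\|^{-1}=\lambda/(d-1)$, the divergence is at most $\lambda^2\|v\|^2/(2(d-1))$.

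In both cases, one round contributes at most $\lambda^2B^2/d\le2dB^2/\alpha^2$. Apply Theorem 1 with $\kappa=2dTB^2/\alpha^2$, noting that $9\sqrt2<13$. ∎

### B.2 Lemmas for the Lower Bound

We first construct instances on which evaluating subsets does not help to anticipate a deletion.

Put $b=B/2$, and fix $k\ge1$ and $M>0$. A *path* is a family of vectors $p_h^{(j)}\in\mathbb R^d$, for $0\le j\le k$, such that
$$\|p_h^{(j)}\|\le M,\qquad\|p_h^{(j)}-p_h^{(j-1)}\|\le b.$$
Fix a dataset $S_0$ of size $n$. Choose distinct points $z_1,\dots,z_k\in S_0$ uniformly at random. Let $D$ be their set, and let $S_j=S_0\setminus\{z_1,\dots,z_j\}$. Define
$$q_h(A)=\psi(|A|)\,p_h^{(|D\setminus A|)},\qquad\psi(s)=\Big[1-\frac bM[n-k-s]_+\Big]_+.\tag{9}$$

Between neighbors, $\psi$ changes by at most $b/M$ and the path index changes by at most one. Hence (9) is $B$-sensitive. So is each *frozen* instance $q^j_h(A)=\psi(|A|)p_h^{(j)}$. Both take the value $p_h^{(j)}$ on $S_j$.

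Put $w=k+M/b$, and call $A\subseteq S_0$ *large* if $|A|>n-w$. All these instances vanish on subsets of $S_0$ that are not large. We take $n>2w$ and count only evaluations on large sets. This accounts for the last sentence of Theorem 3.

**Lemma 4.** *Fix a path and $z_1,\dots,z_j$. Run $\mathbf A$ on $S_j$ with instance $q^j$. Except with probability $Nwk/(n-k)$, every large set it evaluates contains $z_{j+1},\dots,z_k$. In that case, its run on $q$ with the same coins is identical.*

*Proof.* The run on $q^j$ is independent of $z_{j+1},\dots,z_k$. Its large sets together omit at most $Nw$ points, so a union bound gives the probability estimate. A large set $A\subseteq S_j$ containing $z_{j+1},\dots,z_k$ has $|D\setminus A|=j$, so the two instances agree on it. Both vanish on sets that are not large. ∎

The next lemma bounds the mass that all small translates of a concentrated distribution can have in common.

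**Lemma 5.** *Let $F$ be a probability measure on $\mathbb R^d$ with $\int\|x\|^2dF\le\alpha^2$. Suppose that a measure $\nu$ satisfies $\nu(X+v)\le F(X)$ for all Borel sets $X$ and all $\|v\|\le b$. Then*
$$\nu(\mathbb R^d)\le1-\tfrac14\min\{1,\gamma\},\qquad\text{where }\gamma=db/(2\alpha).$$

*Proof.* Convolve $F$ and $\nu$ with $\mathcal N(0,\alpha^2I/d)$. The resulting continuous densities $f$ and $g$ satisfy $g(x)\le f(x')$ whenever $\|x-x'\|\le b$. The second moment of $f$ is at most $2\alpha^2$. By Markov's inequality, $f$, and hence $g$, has mass at most $1/2$ outside the ball of radius $2\alpha$.

Consider the bi-Lipschitz bijection
$$\Phi(x)=x+\frac{bx}{\max\{2\alpha,\|x\|\}}.$$
It moves each point by at most $b$. Its Jacobian determinant is $(1+b/\|x\|)^{d-1}\ge1$ outside the ball, and $(1+b/(2\alpha))^d\ge1+\gamma$ inside. With $s=\nu(\mathbb R^d)=\int g$, we get
$$1=\int f(\Phi(x))\det\Phi'(x)\,dx\ge\int g(x)\det\Phi'(x)\,dx\ge s+\gamma(s-\tfrac12).$$
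Therefore $s\le1-\gamma/(2+2\gamma)$, which implies the claim. ∎

### B.3 The Cost of Checking

**Proof of Theorem 3, part 1.** Let $R$ be large, and take $k=1$ and $M=\sqrt d\,(R+b)$. Write $C_R=[-R,R]^{dT}$. For $u=(u_1,\dots,u_T)\in C_{R+b}$, define the instance
$$q_h^{u}(A)=\psi(|A|)\,u_{|h|+1}.$$

Fix a round $t$. Let $F_{u,z}$ be the law of $y_t-u_t$ when $\mathbf A$ runs on $S_0\setminus\{z\}$ with instance $q^u$. Let $F$ be its average over uniform $u\in C_{R+b}$ and uniform $z\in S_0$. By accuracy, $F$ has second moment at most $\alpha^2$.

Now draw $u$ uniformly from the smaller cube $C_R$. With instance $q^u$, learn on $S_0$ and delete a uniform point $z$, obtaining the transcript $y'$. Let $\mathcal E_t$ be the event that neither algorithm evaluates a round-$t$ query on a large set omitting $z$. Put
$$\nu(X)=\mathbb P(y'_t-u_t\in X,\ \mathcal E_t).$$

Fix $\|v\|\le b$, and obtain $u^v$ from $u$ by adding $v$ to block $t$. Consider instance (9) with
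$$p_h^{(0)}=u_{|h|+1},\qquad p_h^{(1)}=u^v_{|h|+1}.$$
It differs from $q^u$ only at the evaluations excluded by $\mathcal E_t$. On that event, the same coins therefore produce the same output on both instances.

On subsets of $S_0\setminus\{z\}$, the new instance equals $q^{u^v}$. By weak unlearning, its error in round $t$ after the deletion has law $F_{u^v,z}$. Hence
$$\nu(X+v)\le\mathbb E_{u,z}F_{u^v,z}(X)\le\beta F(X),\qquad\beta=(1+b/R)^{dT}.$$
The last step holds because $u^v$ is uniform on a translate of $C_R$ contained in $C_{R+b}$.

Apply Lemma 5 to $\nu/\beta$. This gives $\mathbb P(\mathcal E_t)\le\beta(1-\frac14\min\{1,\gamma\})$, with $\gamma=dB/(4\alpha)$. By Lemma 4, the learner violates $\mathcal E_t$ with probability at most $Nw/(n-1)$.

Choose $R$, and then $n$, sufficiently large. The unlearner then evaluates a round-$t$ query on a large set with probability at least
$$\tfrac18\min\{1,\gamma\}\ge\tfrac1{32}\min\{1,dB/\alpha\}.$$
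The experiment on $q^u$ does not depend on $t$, so we may sum over the $T$ rounds. ∎

### B.4 The Cost of Adaptivity

**Proof of Theorem 3, part 2.** For $T=1$, part 1 suffices, since $d+\sqrt d\le2d$. Let $T\ge2$, and let $c$ be as in Definition 2. We show that
$$c\ge\frac T{200}\min\{1,\sqrt{dT}B/\alpha\}.\tag{10}$$
Together with part 1, this proves the theorem.

*The instance.* Put $m=\lfloor T/2\rfloor$, so that $m\ge T/3$ and $T-m\ge T/2$. Independently draw uniform $u\in[-R,R]^{dm}$ and $\theta\in\{-1,1\}^{dm}$. Define
$$u^{(j)}=u+jb\,\theta/\sqrt d.$$
In round $t\le m$, let $p_h^{(j)}$ be block $t$ of $u^{(j)}$.

Partition $\mathbb R^{dm}$ into half-open cubes of side $\alpha/(d\sqrt m)$, called *cells*. Draw independent uniform signs $g_{C,t}$ for all cells $C$ and rounds $t>m$. In round $t>m$, let
$$p_h^{(j)}=4\alpha\,g_{C(h),t}\,e_1,$$
where $C(h)$ is the cell containing the first $m$ answers of $h$, and $e_1$ is a unit vector. This is a path with $M=\sqrt dR+kb+4\alpha$.

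Using instance (9), learn on $S_0$ and delete $z_1,\dots,z_k$ in order. By exactness, for every fixed instance and request sequence, the state at time $j$ has the law of $\mathbf A(S_j)$. Its transcript $y^{(j)}$ is therefore accurate, and the expected total number of evaluations is at most $N+kc$. Let $C_j$ be the cell of $y^{(j)}_{\le m}$.

*Each cell used requires many evaluations.* Call $(C,t)$ *opened* once a round-$t$ query with $C(h)=C$ has been evaluated on a large set. One evaluation opens at most one pair.

Condition on $u$, $\theta$, the requests, the coins, and all replies up to time $j$. This determines $y^{(j)}$ and leaves the unopened signs uniform. If $(C_j,t)$ is unopened, the conditional mean squared error in round $t$ is at least $16\alpha^2$. By accuracy, that event has probability at most $1/16$. Markov's inequality shows that, with probability at least $7/8$,
$$\text{at least }T/4\text{ pairs }(C_j,t)\text{ are opened by time }j.\tag{11}$$

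*Many cells are used.* We claim that, with probability at least $7/8$,
$$\big|\langle y^{(j)}_{\le m}-u^{(j)},\theta\rangle\big|\le4\alpha\sqrt m.\tag{12}$$
By exactness, we may compute this probability with a fresh run of $\mathbf A$ on $S_j$. We then make two changes to the experiment.

- Replace $q$ by the frozen instance $q^j$. By Lemma 4, the probability changes by at most $Nwk/(n-k)$. The run now depends on $(u,\theta)$ only through $u^{(j)}$.
- Draw $u^{(j)}$ uniformly from $[-R,R]^{dm}$, independently of $\theta$. Each coordinate was shifted by at most $kb$, so the probability changes by at most $dmkb/(2R)$.

In the modified experiment, the error $e=y_{\le m}-u^{(j)}$ is independent of $\theta$. Thus
$$\mathbb E\langle e,\theta\rangle^2=\mathbb E\|e\|^2\le m\alpha^2,$$
and (12) fails with probability at most $1/16$. Given $k$, choose $R$ and then $n$ so that the two changes total at most $1/16$. This proves the claim.

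*Counting.* Call $j\in\{1,\dots,k\}$ *good* if (11) and (12) hold. The expected number of good times is at least $3k/4$.

Two points of one cell have inner products with $\theta$ that differ by at most $\alpha\sqrt m$. So if good times $i$ and $j$ have the same cell, (12) gives
$$|i-j|\,bm\sqrt d=|\langle u^{(i)}-u^{(j)},\theta\rangle|\le9\alpha\sqrt m.$$
Each cell therefore serves at most
$$1+\frac{9\alpha}{b\sqrt{dm}}\le\frac{33}{\min\{1,\sqrt{dT}B/\alpha\}}$$
good times. By (11), each such cell accounts for at least $T/4$ evaluations, and different cells account for different evaluations. Taking expectations,
$$N+kc\ge\frac{3k}4\cdot\frac T4\cdot\frac{\min\{1,\sqrt{dT}B/\alpha\}}{33}=\frac{kT}{176}\min\{1,\sqrt{dT}B/\alpha\}.$$
Choosing $k$ sufficiently large gives (10). ∎

## C Proofs from Section 5

**Proof of Corollary 2.** We use the stability argument of Bousquet and Elisseeff (2002). Let $\theta$ and $\theta'$ be the minimizers with and without $z$. Adding the strong convexity inequalities of the two objectives gives
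$$\sigma n\|\theta-\theta'\|^2\le c_h(\theta';z)-c_h(\theta;z)\le G\|\theta-\theta'\|.$$
Theorem 2 therefore applies with $B=G/(\sigma n)$. ∎

**Proof of Corollary 3.** Identify a history with its set of selected items. Let $q_h(S)$ be the vector of scores $s_i=F(h\cup\{i\};S)$. Select item $i$ with probability proportional to $\exp(\epsilon s_i/(2B))$, where $\epsilon=r/(9\sqrt T)$. These rounds are $\epsilon$-differentially private, so Corollary 1 gives the unlearning guarantee.

The selection distribution has entropy $H\le\log m$, and
$$\frac{\epsilon}{2B}\,\mathbb Es_i+H=\log\sum_ie^{\epsilon s_i/(2B)}\ge\frac\epsilon{2B}\max_is_i.$$
Its expected score is thus within $2B(\log m)/\epsilon$ of the best score.

Let $\Gamma_t$ be the expected gap to the optimum after $t$ rounds. By monotonicity and submodularity, the best item closes at least a $1/T$ fraction of the current gap. Hence
$$\Gamma_t\le(1-1/T)\Gamma_{t-1}+2B(\log m)/\epsilon.$$
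Iterating gives $\Gamma_T\le\Gamma_0/e+18BT^{3/2}(\log m)/r$. ∎
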